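\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\M}{\mathcal{M}_1}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\R}{\mathbb{R}_+}

\title{\small\bf A SHORT PROOF OF THE CRITICAL FLUID LIMIT\\
FOR GATED PROCESSOR SHARING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gromoll and Kochalski showed that the measure-valued state of an
asymptotically critical gated processor sharing queue has an eventually
periodic fluid limit, provided the scaled arrivals and initial conditions
converge and the limiting service distribution and initial condition have no
atoms. We give a short proof of their theorem. It rests on two elementary facts:
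all batches last nearly equally long, and the remainder of a batch is a
continuous function of its profile and the elapsed time at every atom-free
profile. One time change then compares each sample path with the fluid path, and
no tightness argument is needed. The proof covers random and possibly zero
initial conditions, and gives convergence of the two components of the state
under a common time change.
\end{abstract}

\section{Introduction}

In a gated processor sharing queue, one server divides its effort equally among
the jobs of a single batch. Later arrivals are held at a gate. When the last
job of the batch leaves, all jobs at the gate are admitted together as the next
batch. The duration of each batch therefore determines the size of its
successor.

Early studies of gated processor sharing, by Rege and Sengupta \cite{RS},
Avi-Itzhak and Halfin \cite{AH}, and Jagerman and Sengupta \cite{JS}, compute
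performance measures for Poisson or compound Poisson arrivals. For ordinary
processor sharing with renewal arrivals, Gromoll, Puha, and Williams \cite{GPW}
obtain a fluid limit for the measure that records all residual service times.
The measure-valued approach was applied to the gated policy in Kochalski's
dissertation \cite{K} and by Gromoll and Kochalski \cite{GK}. The model, the
fluid model, and the limit theorem considered here are theirs. We follow the
formulation in \cite{GK}, and our comparisons are with that paper.

The proof in \cite{GK} establishes tightness and then identifies the limit
points. Since the fluid path jumps whenever the gate opens, tightness calls for
an estimate of the $J_1$-modulus of continuity. This is obtained from
partitions adapted to the service distribution, a finite cover of a compact set
of initial conditions, and a random partition of time. The limit points are
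then identified on a Skorohod representation, with separate arguments for zero
and nonzero initial workload.

Another classical route to queueing limits is to show that the state depends
continuously on the input. See Whitt \cite{W} for the general method, and Atar,
Biswas, Kaspi, and Ramanan \cite{ABKR} for its use with measure-valued priority
queues. Two obstacles stand in the way for the gated queue. First, the service
attained by each job in a batch behaves badly as the batch empties. It may
diverge, and it is not continuous in the batch profile. Accordingly, the
continuity result \cite[Lemma 3.2]{GK} excludes both the end of a batch and the
zero profile. Second, if the limiting workload is zero, then the number of
batches in a fixed interval of scaled time tends to infinity, so one cannot
argue by induction over batches.

The purpose of this article is to remove both obstacles and so obtain a direct
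proof. For the first, we work with the residual measure instead of the attained
service. Among all shifts of the batch profile it is determined by its first
moment, and this makes it continuous even at the end of a batch and at the zero
profile (Lemma \ref{l.service}). For the second, one inequality bounds the
lengths of all batches simultaneously, whatever the initial workload (Lemma
\ref{l.lengths}). It remains only to stretch the $k$th batch interval linearly
onto the $k$th fluid cycle, which is the usual way of aligning jumps in the
$J_1$-topology. No result of \cite{GK} is used, nor is the fluid limit for the
workload.

\subsection{Notation}

Write $\R=[0,\infty)$, $a^+=a\vee0$, $a^-=(-a)\vee0$, $\chi(x)=x$, and
$\langle f,\zeta\rangle=\int f\,d\zeta$. The finite Borel measures $\zeta$ on
$\R$ with $\langle\chi,\zeta\rangle<\infty$ form a Polish space $\M$, in which
$\zeta_n\to\zeta$ means weak convergence together with
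$\langle\chi,\zeta_n\rangle\to\langle\chi,\zeta\rangle$. This is the
Wasserstein$_1$ topology. Fix a metric $d$ for the product topology of $\M^2$.

The tail of $\zeta\in\M$ is $G_\zeta(x)=\zeta((x,\infty))$, with
$G_\zeta(\infty)=0$. For $s\in[0,\infty]$, the \emph{shift} $\theta_s\zeta$ is
the measure with tail $G_\zeta(s+\cdot)$ and no mass at zero. It is denoted
$\zeta(\cdot+_0s)$ in \cite{GK}. Thus $\theta_\infty\zeta=0$ and
\begin{equation}\label{e.moment}
  \langle\chi,\theta_s\zeta\rangle=\int_s^\infty G_\zeta(x)\,dx .
\end{equation}

For a separable metric space $(S,\rho)$, let $\D(S)=\D([0,\infty),S)$ be the
space of right-continuous paths with left limits, under the Skorohod
$J_1$-topology. Its Borel $\sigma$-algebra is generated by the coordinate maps
\cite[Proposition 3.7.1]{EK}. We have $y_n\to y$ in $\D(S)$ if and only if
there are increasing homeomorphisms $\lambda_n$ of $\R$ such that, for every
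$T>0$,
\begin{equation}\label{e.J1}
  \sup_{t\le T}|\lambda_n(t)-t|\to0
  \qquad\text{and}\qquad
  \sup_{t\le T}\rho\bigl(y_n(t),y(\lambda_n(t))\bigr)\to0;
\end{equation}
see \cite[Proposition 3.5.3]{EK}. If $y$ is continuous, it follows that
$y_n(t_n)\to y(t)$ whenever $t_n\to t$. The symbol $\Rightarrow$ stands for
convergence in distribution.

\section{Model and main result}

This section recalls the models of \cite{GK}, written so that the state appears
as a deterministic function of the input, and states the theorem.

\subsection{Stochastic model}\label{s.model}

At time zero there are $Z_0<\infty$ jobs, with positive random service times
$\tilde v_1,\ldots,\tilde v_{Z_0}$. Further jobs arrive according to a possibly
delayed renewal process $E(\cdot)$ with $E(0)=0$, and have positive i.i.d.\
service times $v_1,v_2,\ldots$ of finite mean. These primitives are recorded by
\begin{equation}\label{e.input}
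  \B_0=c\sum_{j=1}^{Z_0}\delta_{\tilde v_j},
  \qquad
  \E(t)=c\sum_{i=1}^{E(t)}\delta_{v_i},\quad t\ge0,
\end{equation}
with $c=1$. Other values of $c$ will arise from scaling.

By an \emph{input} we mean any deterministic pair
$(\B_0,\E)\in\M\times\D(\M)$ of the form \eqref{e.input} in which $c$ and the
service times are positive, and $E$ is a nondecreasing, right-continuous,
unbounded, integer-valued function with $E(0)=0$. The primitives almost surely
form an input. The following definitions apply to every input.

\textbf{Workload and batches.} Put $W_0=\langle\chi,\B_0\rangle$ and
$X(t)=\langle\chi,\E(t)\rangle-t$. The idle time and the workload are
\begin{equation}\label{e.workload}
  I(t)=\sup_{s\le t}\,(W_0+X(s))^-,
  \qquad
  W(t)=W_0+X(t)+I(t).
\end{equation}
Batch zero starts at $\beta_0=0$ with profile $\B_0$. The later start times and
profiles are
\[
  \beta_{k+1}=\inf\{s\ge\beta_k+W(\beta_k):W(s)>0\},
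  \qquad
  \B_{k+1}=\E(\beta_{k+1})-\E(\beta_k).
\]
Call $L_k=\beta_{k+1}-\beta_k$ the length of batch $k$, and let
$a(t)\in(0,\infty)$ be the time from $t$ to the first arrival strictly after
$t$. Then
\begin{equation}\label{e.length}
  L_k=W(\beta_k)\vee a(\beta_k).
\end{equation}
Indeed, if $a(\beta_k)\le W(\beta_k)$, then by \eqref{e.workload} the workload
at time $\beta_k+W(\beta_k)$ is at least the work that has arrived since
$\beta_k$, which is positive. Otherwise the workload is zero from time
$\beta_k+W(\beta_k)$ until the next arrival makes it positive. By
\eqref{e.length}, each interval $(\beta_k,\beta_{k+1}]$ is bounded and contains
an arrival, so the $\beta_k$ increase strictly to infinity.

\textbf{State descriptor.} To give $s$ units of service to each job of a batch
with profile $\zeta\in\M$, completing those that need less, the server must
work for time
\[
  F_\zeta(s)=\langle\chi\wedge s,\zeta\rangle=\int_0^sG_\zeta(x)\,dx.
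\]
For $0\le u<\langle\chi,\zeta\rangle$, the equation $F_\zeta(s)=u$ has a unique
solution $F_\zeta^{-1}(u)$. What remains of the batch after time $u$ is
\begin{equation}\label{e.Phi}
  \Phi(\zeta,u)=
  \begin{cases}
    \theta_{F_\zeta^{-1}(u)}\zeta, & u<\langle\chi,\zeta\rangle,\\
    0, & u\ge\langle\chi,\zeta\rangle.
  \end{cases}
\end{equation}
(In the second case \cite{GK} shifts by the supremum of the support, which also
leaves the zero measure.) The state descriptor $Y=(\sigma,\mu)$ lists the
residual service times of the jobs in service and of the jobs at the gate:
\begin{equation}\label{e.state}
  Y(t)=\bigl(\Phi(\B_k,t-\beta_k),\ \E(t)-\E(\beta_k)\bigr),
  \qquad t\in[\beta_k,\beta_{k+1}).
\end{equation}
We denote this element of $\D(\M^2)$ by $\Psi(\B_0,\E)$.

\subsection{Fluid model}

For the rest of the article, fix $\alpha>0$ and an atom-free probability
measure $\nu$ on $\R$ that satisfy the criticality condition
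\[
  \alpha\langle\chi,\nu\rangle=1.
\]
Let $\xi\in\M$ be atom-free, and put $w=\langle\chi,\xi\rangle$. The fluid
batch profiles are $\xi_0=\xi$ and $\xi_k=\alpha w\nu$ for $k\ge1$. If $w>0$,
the \emph{fluid model path} $Y_\xi$ for $\alpha$, $\nu$, and initial condition
$\xi$ is defined by
\begin{equation}\label{e.fluid}
  Y_\xi\bigl((k+p)w\bigr)=\bigl(\Phi(\xi_k,pw),\ \alpha pw\nu\bigr),
  \qquad k=0,1,\ldots,\quad p\in[0,1).
\end{equation}
If $w=0$, then $\xi=0$ and $Y_\xi$ is defined to be identically $(0,0)$. Note
that \eqref{e.fluid} holds in this case too. These are the paths given by
equations (6) and (7) of \cite{GK}.

\subsection{Sequence of models and main result}

Take a sequence of stochastic models as in Section \ref{s.model}, indexed by
$r\to\infty$. The $r$th model has primitives $(\B_0^r,\E^r)$, state descriptor
$Y^r$, and underlying probability measure $P^r$.

\textbf{Fluid scaling.} Set
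\[
  \bar\B_0^r=r^{-1}\B_0^r,\qquad
  \bar\E^r(t)=r^{-1}\E^r(rt),\qquad
  \bar Y^r(t)=(\bar\sigma^r(t),\bar\mu^r(t))=r^{-1}Y^r(rt).
\]
Almost surely, $(\bar\B_0^r,\bar\E^r)$ is an input with $c=1/r$. Its workload
is $r^{-1}W^r(r\,\cdot)$, so its start times are $\beta_k^r/r$ and its profiles
are $\B_k^r/r$. Also $\Phi(\zeta/r,u/r)=\Phi(\zeta,u)/r$, because
$F_{\zeta/r}=F_\zeta/r$. Hence
\begin{equation}\label{e.scaling}
  \bar Y^r=\Psi(\bar\B_0^r,\bar\E^r).
\end{equation}

\textbf{Asymptotic assumptions.} Write $\alpha(\cdot)\nu$ for the path
$t\mapsto\alpha t\nu$. We assume that
\begin{equation}\label{e.assume}
  \bar\E^r\Rightarrow\alpha(\cdot)\nu\quad\text{in }\D(\M),
  \qquad
  \bar\B_0^r\Rightarrow\Xi\quad\text{in }\M,
\end{equation}
where the random measure $\Xi$ is almost surely atom-free. These conditions are
contained in assumptions (17)--(19) of \cite{GK}. The other conditions listed
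there, on the convergence of arrival rates, service distributions, and expected
initial workloads, will not be needed.

\begin{thm}\label{t.main}
Let $\nu$ be atom-free with mean $1/\alpha$, and suppose that \eqref{e.assume}
holds with $\Xi$ almost surely atom-free. Then
\[
  (\bar\sigma^r(\cdot),\bar\mu^r(\cdot))\Rightarrow Y_\Xi
  \qquad\text{as } r\to\infty,
\]
in $\D(\M^2)$, and therefore also in $\D(\M)^2$.
\end{thm}

Convergence in $\D(\M)^2$ is the assertion of \cite[Theorem 2.2]{GK}.
Convergence in $\D(\M^2)$ says in addition that one time change serves both
components. We prove two lemmas in Section \ref{s.prelim} and deduce the
theorem in Section \ref{s.conv}.

\section{Preliminary observations}\label{s.prelim}

The first lemma concerns service within a batch. It allows $\zeta=0$ and
$u\ge\langle\chi,\zeta\rangle$, and the measures $\zeta_n$ may have atoms. As
in \cite[Lemma 3.3]{GK}, the absence of atoms in the limit is used to make
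distribution functions converge uniformly.

\begin{lem}\label{l.service}
If $\zeta_n\to\zeta$ in $\M$, where $\zeta$ is atom-free, and $u_n\to u$ in
$\R$, then $\Phi(\zeta_n,u_n)\to\Phi(\zeta,u)$ in $\M$.
\end{lem}

\textbf{Proof.} By \eqref{e.moment} and \eqref{e.Phi}, for any $\eta\in\M$ and
$v\ge0$, the measure $\Phi(\eta,v)$ is a shift of $\eta$ with first moment
$(\langle\chi,\eta\rangle-v)^+$. It is the only such shift: the tails of two
shifts of $\eta$ are ordered and right-continuous, so they coincide if their
integrals do.

Write $\Phi(\zeta_n,u_n)=\theta_{s_n}\zeta_n$. Since $[0,\infty]$ is compact,
it suffices to prove the lemma along subsequences on which $s_n$ has a limit
$s\in[0,\infty]$. Because $\zeta$ is atom-free, $G_\zeta$ is continuous on
$[0,\infty]$ and $G_{\zeta_n}\to G_\zeta$ pointwise there. The convergence is
uniform because the functions are monotone (P\'olya's theorem). It also holds in
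$L^1(\R)$ because the functions are nonnegative and their integrals, the first
moments, converge (Scheff\'e's lemma). Therefore
\[
  G_{\zeta_n}(s_n+x)\to G_\zeta(s+x)\quad\text{for all }x\ge0,
  \qquad
  \int_{s_n}^\infty G_{\zeta_n}\to\int_s^\infty G_\zeta .
\]
The first limit, which includes the total masses at $x=0$, gives weak
convergence of $\theta_{s_n}\zeta_n$ to $\theta_s\zeta$. The second gives
convergence of first moments. Thus $\Phi(\zeta_n,u_n)\to\theta_s\zeta$ in $\M$,
and
\[
  \langle\chi,\theta_s\zeta\rangle
  =\lim_{n\to\infty}(\langle\chi,\zeta_n\rangle-u_n)^+
  =(\langle\chi,\zeta\rangle-u)^+ .
\]
By the first paragraph, $\theta_s\zeta=\Phi(\zeta,u)$. \hfill$\blacksquare$

\medskip
The second lemma takes the place of the workload limit and the two lemmas on
start times in \cite[Proposition 2.1, Lemmas 5.2 and 5.3]{GK}.

\begin{lem}\label{l.lengths}
Given an input and $T>0$, suppose that
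$\varepsilon=\sup_{t\le T+1}|X(t)|<1/2$. Then $|L_k-W_0|\le2\varepsilon$ for
every $k$ with $\beta_k\le T$.
\end{lem}

\textbf{Proof.} Let $t\le T$. Since $W_0\ge0$, \eqref{e.workload} gives
$0\le I(t)\le\varepsilon$, and hence $|W(t)-W_0|\le2\varepsilon$. If
$0\le h<a(t)\wedge1$, then no job arrives in $(t,t+h]$, so
$h=X(t)-X(t+h)\le2\varepsilon$. As $2\varepsilon<1$, this forces
$a(t)\le2\varepsilon$. Now take $t=\beta_k$ and apply \eqref{e.length}.
\hfill$\blacksquare$

\section{Convergence to the limit}\label{s.conv}

We first prove the theorem for deterministic inputs. The random case then
follows from the portmanteau theorem.

\subsection{Deterministic inputs}

\begin{prop}\label{p.det}
Let $(\B_0^n,\E^n)$ be inputs converging to $(\xi,\alpha(\cdot)\nu)$ in
$\M\times\D(\M)$, where $\xi$ is atom-free. Then $Y^n=\Psi(\B_0^n,\E^n)$
converges to $Y_\xi$ in $\D(\M^2)$.
\end{prop}

\textbf{Proof.} A superscript $n$ marks objects built from the $n$th input. Let
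$w=\langle\chi,\xi\rangle$, so that $W_0^n\to w$. Since $\alpha(\cdot)\nu$ is
continuous,
\begin{equation}\label{e.increments}
  \E^n(t_n)-\E^n(s_n)\to\alpha(t-s)\nu
  \qquad\text{whenever } s_n\le t_n,\ s_n\to s,\ t_n\to t,
\end{equation}
and likewise along subsequences. Taking $s_n=0$ and using criticality, we get
$X^n(t_n)\to0$ whenever $t_n$ converges. That is, $X^n\to0$ uniformly on compact
intervals. So by Lemma \ref{l.lengths}, for every $T>0$,
\begin{equation}\label{e.allLengths}
  \max\{|L_k^n-w|:\beta_k^n\le T\}\to0 .
\end{equation}

Define $\lambda_n:\R\to\R$ by
\[
  \lambda_n(\beta_k^n+pL_k^n)=(k+p)w,\qquad k=0,1,\ldots,\quad p\in[0,1).
\]
We claim that for every $T>0$,
\begin{equation}\label{e.claim}
  \sup_{t\le T}d\bigl(Y^n(t),Y_\xi(\lambda_n(t))\bigr)\to0 .
\end{equation}
If not, then along a subsequence there are times
$t_n=\beta_{k_n}^n+p_nL_{k_n}^n\le T$, with $p_n\in[0,1)$, at which this
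distance is bounded away from zero. Pass to a further subsequence on which
$\beta_{k_n}^n\to b$ and $p_n\to p\in[0,1]$, and on which $k_n$ is either always
zero or always positive. Then the atom-free measure $\zeta=\xi_{k_n}$ does not
depend on $n$, and
\[
  \B_{k_n}^n\to\zeta .
\]
For $k_n=0$ this is a hypothesis. For $k_n\ge1$ it follows from
\eqref{e.increments}, since $\beta_{k_n-1}^n\to b-w$ by \eqref{e.allLengths}.
Also $t_n-\beta_{k_n}^n\to pw$ by \eqref{e.allLengths}. Hence Lemma
\ref{l.service} and \eqref{e.increments}, applied to \eqref{e.state} and
\eqref{e.fluid}, show that
\begin{align*}
  Y^n(t_n)&=\bigl(\Phi(\B_{k_n}^n,t_n-\beta_{k_n}^n),\
                  \E^n(t_n)-\E^n(\beta_{k_n}^n)\bigr),\\
  Y_\xi(\lambda_n(t_n))&=\bigl(\Phi(\zeta,p_nw),\ \alpha p_nw\nu\bigr)
\end{align*}
both converge to $(\Phi(\zeta,pw),\alpha pw\nu)$. This contradiction proves
\eqref{e.claim}.

If $w=0$, then $Y_\xi$ is constant, and \eqref{e.claim} says that $Y^n\to Y_\xi$
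uniformly on compact intervals. If $w>0$, then $\lambda_n$ is an increasing
homeomorphism of $\R$ with slope $w/L_k^n$ on $(\beta_k^n,\beta_{k+1}^n)$. By
\eqref{e.allLengths},
\[
  \sup_{t\le T}|\lambda_n(t)-t|
  \le T\max\{|w/L_k^n-1|:\beta_k^n\le T\}\to0,
\]
which together with \eqref{e.claim} is \eqref{e.J1}. \hfill$\blacksquare$

\subsection{Random inputs}

The remaining step is the standard argument for the mapping theorem
\cite[Theorem 2.7]{B}. We write it out because the limit of the inputs lies
outside the domain of $\Psi$.

\medskip
\textbf{Proof of Theorem \ref{t.main}.} For atom-free $\xi$, Lemma
\ref{l.service} shows that $Y_\xi\in\D(\M^2)$. It also shows that for fixed
$t$, the map $\xi\mapsto Y_\xi(t)$ is continuous on each of the sets $\{w=0\}$
and $\{kw\le t<(k+1)w\}$, $k\ge0$. These sets form a Borel partition of the
atom-free measures, so $Y_\Xi$ is a random element of $\D(\M^2)$.

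One of the two limits in \eqref{e.assume} is deterministic, so the convergence
is joint \cite[Theorem 3.9]{B}:
\[
  U^r=(\bar\B_0^r,\bar\E^r)\Rightarrow U=(\Xi,\alpha(\cdot)\nu).
\]
Let $C\subset\D(\M^2)$ be closed, and let $A$ be the closure in
$\M\times\D(\M)$ of the set of inputs that $\Psi$ maps into $C$. By Proposition
\ref{p.det}, if $U\in A$ and $\Xi$ is atom-free, then $Y_\Xi\in C$. So
\eqref{e.scaling} and the portmanteau theorem give
\[
  \limsup_{r\to\infty}P^r(\bar Y^r\in C)
  \le\limsup_{r\to\infty}P^r(U^r\in A)
  \le P(U\in A)\le P(Y_\Xi\in C).
\]
As $C$ was an arbitrary closed set, $\bar Y^r\Rightarrow Y_\Xi$ in $\D(\M^2)$.
Finally, the natural map $\D(\M^2)\to\D(\M)^2$ is continuous by \eqref{e.J1},
so the convergence holds in $\D(\M)^2$ as well. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{RS}
K.~M. Rege and B.~Sengupta.
A single server queue with gated processor-sharing discipline.
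\emph{Queueing Systems} 4 (1989), 249--261.

\bibitem{AH}
B.~Avi-Itzhak and S.~Halfin.
Response times in gated M/G/1 queues: the processor-sharing case.
\emph{Queueing Systems} 4 (1989), 263--279.

\bibitem{JS}
D.~L. Jagerman and B.~Sengupta.
A functional equation arising in a queue with a gating mechanism.
\emph{Probab. Engrg. Inform. Sci.} 3 (1989), 417--433.

\bibitem{GPW}
H.~C. Gromoll, A.~L. Puha, and R.~J. Williams.
The fluid limit of a heavily loaded processor sharing queue.
\emph{Ann. Appl. Probab.} 12 (2002), 797--859.

\bibitem{K}
K.~D. Kochalski.
\emph{Fluid Limits and the Batched Processor Sharing Model}.
Ph.D. dissertation, University of Virginia.

\bibitem{GK}
H.~C. Gromoll and K.~D. Kochalski.
Critical fluid limit of a gated processor sharing queue.
arXiv:2302.06796, 2023.

\bibitem{W}
W.~Whitt.
\emph{Stochastic-Process Limits}.
Springer, New York, 2002.

\bibitem{ABKR}
R.~Atar, A.~Biswas, H.~Kaspi, and K.~Ramanan.
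A Skorokhod map on measure-valued paths with applications to priority queues.
\emph{Ann. Appl. Probab.} 28 (2018), 418--481.

\bibitem{EK}
S.~N. Ethier and T.~G. Kurtz.
\emph{Markov Processes: Characterization and Convergence}.
Wiley, New York, 1986.

\bibitem{B}
P.~Billingsley.
\emph{Convergence of Probability Measures}, second edition.
Wiley, New York, 1999.

\end{thebibliography}

\end{document}
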